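# A One-Dimensional Proof of Cross-Validation Error Lower Bounds along the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained at one value of the regularization parameter can certify that some validation instances are mis-classified at nearby values. Shibagaki, Suzuki, Karasuyama and Takeuchi used this fact to obtain a *regularization path of cross-validation (CV) error lower bounds*. In this paper we give a simpler proof of their bound. It uses only a convex function of one variable and the Cauchy–Schwarz inequality, and it covers every convex loss and every approximate solution. The printed theorem contains a sign error, which matters when an inexact solution is used to certify smaller values of the parameter. We give a counterexample in that case, prove the corrected bound, and show that its thresholds are sharp. In all other cases we prove the bound as printed.

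## 1 Introduction

Selecting a regularization parameter by CV means comparing finitely many trained models, although the parameter ranges over a continuum. To certify the selection, one needs a lower bound of the CV error at the values that were never tried. The main theorem of Shibagaki et al. [1, §3.2] supplies such a bound for $L_2$-regularized linear classifiers. From one approximate solution $\hat w$ at a parameter $\tilde C$, it produces a staircase function of $C$ lying below the validation error of the optimal solution $w_C^*$.

In this paper we prove the bound by looking only at the line through $\hat w$ and $w_C^*$. The proof has two steps. First, along this line the objective is a parabola plus a function that cannot decrease as we leave $\hat w$, so $w_C^*$ lies between $\hat w$ and the vertex of the parabola. Second, a reflection bounds the resulting change of a score, whatever the direction of the line. The four constants of the theorem appear directly in this second step.

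Our contribution is this proof, together with a correction of the statement. The bound in [1] is valid as printed when $C\ge\tilde C$, and for all $C$ when the residual subgradient at $\hat w$ is zero. In the remaining case it is *false* as printed (§4.1). For that case we prove the bound that the derivation in [1] yields once its last line is corrected.

**Related works.** The closest earlier arguments are those of [1, Appendix A] and of Suzuki et al. [2], who had obtained the score bounds for an exact reference solution. These works, and the sensitivity analysis in [3], borrow from *safe screening* [4] the idea of enclosing the unknown optimum in a ball (see [5] for a general treatment of such balls). The simplest earlier proof that we know of follows this route:

1. Apply a first-order optimality condition and the subdifferential sum rule at $w_C^*$.
2. Eliminate the unknown subgradients by monotonicity.
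3. Rearrange the resulting quadratic inequality into a ball.
4. Optimize the score over the ball.
5. Bound the radius by the triangle inequality, and regroup the terms into the constants of the theorem.

Step 4 is done with Lagrange multipliers in [1]. Cauchy–Schwarz shortens it, but the other steps remain. Our proof needs no first-order optimality condition, no subgradient at $w_C^*$, no ball and no estimate of a radius. Ndiaye et al. [6] control validation errors through duality gaps, under additional regularity assumptions and with different bounds. The inequality in our second step is classical, and its origin is given in Remark 6.

## 2 Problem Setup

Write $[n]:=\{1,\dots,n\}$. Let $\{(x_i,y_i)\}_{i\in[n]}$ and $\{(x_i',y_i')\}_{i\in[n']}$ be training and validation instances in $\mathbb R^d\times\{-1,1\}$. Let the loss $\ell:\{-1,1\}\times\mathbb R\to\mathbb R$ be convex in its second argument. For $C>0$, define

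$$
w_C^*:=\arg\min_{w\in\mathbb R^d}\ \frac12\|w\|^2+C\,L(w),
\qquad L(w):=\sum_{i\in[n]}\ell(y_i,w^\top x_i). \tag{1}
$$

With $I(\cdot)$ denoting the indicator function, the validation error is

$$
E_v(w):=\frac1{n'}\sum_{i\in[n']}I(y_i'w^\top x_i'<0).
$$

One validation set suffices, since a bound for $k$-fold CV follows by adding the error counts of the folds.

Fix $\tilde C>0$ and any $\hat w\in\mathbb R^d$. We call $\hat w$ an approximate solution at $\tilde C$, but assume nothing about its accuracy. Choose a subgradient of each of the $n$ loss terms at $\hat w$, and let $\xi$ be their sum. Adding their defining inequalities gives

$$
L(w)\ge L(\hat w)+\xi^\top(w-\hat w)\qquad\text{for all }w\in\mathbb R^d. \tag{2}
$$

The residual subgradient and the parameter ratio are

$$
g:=\hat w+\tilde C\xi,\qquad t:=C/\tilde C .
$$

## 3 Validation error lower bounds from a single line

We first bound the score $w_C^{*\top}x$ for an arbitrary vector $x$, and then apply the bound to the validation instances.

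### 3.1 Score bounds

As in [1], associate with $x\in\mathbb R^d$ the nonnegative numbers

$$
\begin{aligned}
\alpha&:=\tfrac12\big(\|\hat w\|\|x\|+\hat w^\top x\big), &\qquad \gamma&:=\tfrac12\big(\|g\|\|x\|+g^\top x\big),\\
\beta&:=\tfrac12\big(\|\hat w\|\|x\|-\hat w^\top x\big), & \delta&:=\tfrac12\big(\|g\|\|x\|-g^\top x\big).
\end{aligned}
$$

Replacing $x$ by $-x$ exchanges $\alpha$ with $\beta$, and $\gamma$ with $\delta$.

**Lemma 1.** *For every $C>0$ and $x\in\mathbb R^d$,*

$$
w_C^{*\top}x\ \le\ U_C(x):=
\begin{cases}
t(\alpha+\delta)-\beta & \text{if } C\ge\tilde C,\\
\alpha-t(\beta-\delta) & \text{if } C<\tilde C.
\end{cases} \tag{3}
$$

Appendix A contains the complete proof. Applying the lemma to $-x$ also gives the lower bound $w_C^{*\top}x\ge-U_C(-x)$.

### 3.2 Validation error bounds

Let $\alpha_i,\beta_i,\gamma_i,\delta_i$ be the four numbers associated with $x_i'$.

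**Theorem 2.** *For every $C>0$, the error $E_v(w_C^*)$ is at least the fraction of indices $i\in[n']$ that satisfy the applicable condition in the following table.*

| | $C\ge\tilde C$ | $C<\tilde C$ |
|---|---|---|
| $y_i'=+1$ | $(\alpha_i+\delta_i)\,C<\beta_i\tilde C$ | $\alpha_i\tilde C<(\beta_i-\delta_i)\,C$ |
| $y_i'=-1$ | $(\beta_i+\gamma_i)\,C<\alpha_i\tilde C$ | $\beta_i\tilde C<(\alpha_i-\gamma_i)\,C$ |

*Proof.* Each entry is the inequality $U_C(y_i'x_i')<0$. By Lemma 1 it implies $y_i'w_C^{*\top}x_i'<0$. ∎

The four entries correspond to the four sums in the theorem of [1], with denominators cleared. For $C>\tilde C$ the conditions are identical. At $C=\tilde C$, where the printed sums vanish, the table gives the lower bound stated as a separate corollary in [1].

For $C<\tilde C$, the printed theorem has $\beta_i+\gamma_i$ in place of $\beta_i-\delta_i$, and $\alpha_i+\delta_i$ in place of $\alpha_i-\gamma_i$. The two versions agree when $g=0$. We show in §4 that the change is necessary in general.

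The companion upper bound of [1, Appendix C] follows in the same way, with the same correction.

**Corollary 3.** *For every $C>0$,*

$$
E_v(w_C^*)\le 1-\frac1{n'}\sum_{i\in[n']}I\big(U_C(-y_i'x_i')\le0\big).
$$

*Proof.* By Lemma 1, every index counted in the sum has $y_i'w_C^{*\top}x_i'\ge0$. ∎

## 4 Examples

The two examples in this section show that Theorem 2 is the right form of the statement. Neither is used in its proof.

### 4.1 Example 1: Failure of the printed bound for $C<\tilde C$

Take the hinge loss and the single training instance $((1,0),+1)$, so that $w_C^*=(\min\{C,1\},0)$. Let $\tilde C=1$ and $\hat w=(1-\eta,0)$ with $0<\eta<1$. Then $\xi=(-1,0)$ and $g=(-\eta,0)$.

Let the only validation instance have label $+1$, and let its input be a unit vector with first coordinate $\eta/2$. Its score is positive, so $E_v(w_C^*)=0$ for every $C$. However,

$$
\alpha_1=\frac{2-\eta-\eta^2}{4},\qquad \beta_1+\gamma_1=\frac{2-\eta}{4}.
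$$

The printed theorem counts this instance whenever $\alpha_1/(\beta_1+\gamma_1)<C<1$. It therefore asserts that $E_v(w_C^*)\ge1$ on a nonempty interval. Since $\|g\|=\eta$, the failure occurs for arbitrarily accurate solutions.

The error enters in the final expansion of each score bound in [1, Appendix A]. Expanding the preceding expressions there gives $-U_C(-x)$ and $U_C(x)$. Algorithm 2 of [1] uses only $C\ge\tilde C$ and is unaffected. Algorithm 1 and the second speed-up trick need the corrected conditions when run with inexact solutions.

### 4.2 Example 2: Sharpness of the thresholds

Let $C,\tilde C,a,b>0$ and $c\ge0$ be arbitrary. We construct a problem with $(\alpha,\beta,\delta)=(a,b,c)$ for which (3) is an equality. Put $\hat w=(\sqrt a,\sqrt b)$ and $x=(\sqrt a,-\sqrt b)$, so that $\alpha=a$ and $\beta=b$. Set

$$
\begin{aligned}
g&=-(c/a)\,\hat w, & \kappa&=t(1+c/a), & j&=2 &&\text{if } t\ge1,\\
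g&=(c/b)\,\hat w, & \kappa&=t(1-c/b), & j&=1 &&\text{if } t<1.
\end{aligned}
$$

In both cases $\delta=c$, and $\xi:=(g-\hat w)/\tilde C$ satisfies $C\xi=-\kappa\hat w$. Let

$$
L(w)=\xi^\top w+M|w_j-\hat w_j|,\qquad M\ge|\kappa-1|\,\hat w_j/C .
$$

This is a convex function of $w_1$ plus a convex function of $w_2$. It thus has the form (1) with training instances $((1,0),+1)$ and $((0,1),-1)$, and $\xi$ is a sum of subgradients of the two terms at $\hat w$.

Up to a constant, the objective is $\frac12\|w-\kappa\hat w\|^2+CM|w_j-\hat w_j|$. Its minimizer keeps coordinate $j$ of $\hat w$ and multiplies the other coordinate by $\kappa$. The score is therefore $\kappa a-b$ if $t\ge1$, and $a-\kappa b$ if $t<1$. In both cases it equals $U_C(x)$.

Hence the instances $(x,+1)$ and $(-x,-1)$ are mis-classified exactly when Theorem 2 counts them. No threshold in the table can be improved as a function of the three constants that it involves.

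## 5 Conclusions and future works

We derived the validation error lower bound of [1] from a one-variable convexity argument and a reflection. We also corrected its branch for $C<\tilde C$ and showed that the resulting thresholds are sharp. A natural next question is whether the tighter bounds obtained from two reference solutions in [2] have an equally short derivation.

## Appendix A. Proof of Lemma 1

We use two propositions. The first locates $w_C^*$ on a line through $\hat w$, and the second removes the dependence on the direction of that line.

**Proposition 4.** *There are a unit vector $e$ and a number $\lambda\in[0,1]$ such that*

$$
w_C^*-\hat w=\lambda r_0\,e,\qquad\text{where}\quad r_0:=-(\hat w+C\xi)^\top e=(t-1)\,\hat w^\top e-t\,g^\top e .
$$

*Proof.* The two expressions for $r_0$ agree because $C\xi=t(g-\hat w)$. Write $w_C^*=\hat w+\rho e$ with $\rho\ge0$ and $\|e\|=1$. Up to a constant, the objective (1) at $\hat w+re$ equals

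$$
\tfrac12(r-r_0)^2+C\,h(r),\qquad h(r):=L(\hat w+re)-r\,\xi^\top e .
$$

The function $h$ is convex, and by (2) it is smallest at $r=0$. It is therefore nondecreasing for $r\ge0$, so the objective is strictly increasing for $r\ge\max\{0,r_0\}$. Since $\rho$ is a minimizer, $0\le\rho\le\max\{0,r_0\}$. Thus $\rho=\lambda r_0$ for some $\lambda\in[0,1]$, where we take $\lambda=0$ if $r_0\le0$. ∎

**Proposition 5.** *For all $u,x\in\mathbb R^d$ and every unit vector $e$,*

$$
\big|\,2(u^\top e)(e^\top x)-u^\top x\,\big|\le\|u\|\|x\| .
$$

*Proof.* The vector $2(u^\top e)e-u$ is the reflection of $u$ in the line spanned by $e$, so it has norm $\|u\|$. Apply Cauchy–Schwarz to this vector and $x$. ∎

*Proof of Lemma 1.* Take $e$ and $\lambda$ from Proposition 4. Proposition 5, with $u=\hat w$ and with $u=g$, states that

$$
p:=(\hat w^\top e)(e^\top x)\in[-\beta,\alpha],\qquad q:=(g^\top e)(e^\top x)\in[-\delta,\gamma].
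$$

Consequently,

$$
(w_C^*-\hat w)^\top x=\lambda\big((t-1)p-tq\big)\le
\begin{cases}
(t-1)\alpha+t\delta & \text{if } t\ge1,\\
(1-t)\beta+t\delta & \text{if } t<1.
\end{cases}
$$

Here the factor $\lambda\in[0,1]$ could be dropped because the right-hand side is nonnegative. Adding $\hat w^\top x=\alpha-\beta$ gives (3). ∎

**Remark 6.** Proposition 5 is Richard's inequality (see [7]), the real counterpart of Buzano's inequality [8]. The reflection argument is also known; compare the short proof of Buzano's inequality by Fujii and Kubo [9]. Proposition 4 is a one-dimensional form of the standard principle that strong convexity bounds the distance to the optimum in terms of a subgradient. It loses nothing relative to the ball method: applying Proposition 5 just once, with $u=-(\hat w+C\xi)$, recovers the score bound of [2, Theorem 1]. The idea of certifying validation instances through score bounds is due to [1, 2].
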